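# A short convergence proof for a discontinuous Galerkin IETI-DP method with inexact local solvers

Claude

*Autonomous unpublished manuscript*

We give a short proof of the condition number bound for the inexact IETI-DP solver of Montardini, Sangalli, Schneckenleitner, Takacs and Tani. The setting is the two-dimensional Poisson problem on regularly parameterized patches without T-junctions, with quasi-uniform grids, vertex values as primal degrees of freedom, a fixed spline degree and a fixed, sufficiently large penalty parameter. We prove the bound $Cq^4(1+\max_k\log(H_k/h_k))^2$, where $q$ is the largest ratio of the grid sizes of neighboring patches. For bounded $q$, this is their estimate. Their statement does not mention $q$, but their proof uses that it is bounded, and we show by an example that the estimate is false otherwise. Our argument needs neither the convergence theory for exact local solvers nor fractional Sobolev spaces. All logarithms come from one integration along rays.

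## 1 Introduction

Isogeometric Analysis (IgA, [8]) discretizes partial differential equations with splines on parameterized patches. Patches with non-matching grids can be coupled by the Symmetric Interior Penalty discontinuous Galerkin (SIPG) method. The resulting systems can be solved by the Dual-Primal IsogEometric Tearing and Interconnecting (IETI-DP) method, cf. [9, 7], whose dG version goes back to the finite element solver of [4].

For exact local solvers, Hofer [6] proved a poly-logarithmic condition number bound that depends on the ratio of neighboring grid sizes. For vertex constraints, Schneckenleitner and Takacs [16] gave a bound that is free of this ratio and explicit in the spline degree. Their analysis continues [15], which works with $H^{1/2}$-norms and a discrete extension theorem for splines.

Montardini, Sangalli, Schneckenleitner, Takacs and Tani [12] replace the exact solvers by the Fast Diagonalization method [14]; cf. [17] for the conforming case. Their main result, [12, Theorem 4.5], states that the preconditioned saddle point system satisfies
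$$
\kappa(\mathcal P\mathcal A)\le C\Lambda^2,\qquad \Lambda:=1+\max_k\log\frac{H_k}{h_k}.
$$
They derive it from the main theorem of [16], several spectral equivalences and Brezzi's theorem. Throughout, [12] refers to the preprint of June 2022; we have not compared it with the journal version.

We prove $\kappa(\mathcal P\mathcal A)\le Cq^4\Lambda^2$ for the same solver and under the same assumptions, where $q$ is the largest ratio of neighboring grid sizes. The only results taken for granted are the stability of the B-spline basis and the Poincaré, trace and inverse inequalities. A single estimate along the rays from a corner (Lemma 4.1) controls both the coupling of the patches and the local preconditioners. The two sides of an interface are combined into one $H^1$-function on the parameter domain, so no trace norms or extension theorems are needed. Finally, the eigenvalues are read off from a quadratic equation, without forming a Schur complement for the multipliers.

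The argument also corrects two points in [12].

* The bound is stated there with a constant independent of $q$. In that form it is false (Section 5). The proof of [12, Lemma 4.2] bounds a projection error on the neighbor's grid by the smaller of the two grid sizes, which presupposes that $q$ is bounded.
* The uniform equivalence [12, (23)] between the local matrices and their preconditioners can fail by a factor $\Lambda$, even for matching grids (Remark 4.6). We do not use it, and still obtain the exponent two.

The individual tools are classical. Edge estimates with two logarithms go back to [1], and to [11] for FETI-DP. Cut-off functions whose gradient behaves like an inverse distance are used in [5]. Integration along rays is the usual way to prove logarithmic Hardy inequalities. Lemma 4.2 is a variant of the constructions in [2, 18]. The estimates of Lemma 4.3 are those required by the framework of [10], which [16] also follows. The projection estimate in Lemma 4.4 adapts [6, Lemma 3], and the eigenvalue argument is that of Rusten and Winther [13]. What we contribute is their combination into a short, complete proof, and the counterexample.

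Section 2 fixes the discretization and Section 3 recalls the solver. The proof is given in Section 4 and the counterexample in Section 5. Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 The model problem and its discretization

We consider the Poisson problem with homogeneous Dirichlet conditions on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$. The domain consists of $K\ge2$ non-overlapping patches $\Omega^{(k)}=G_k(\widehat\Omega)$ of diameter $H_k$. Here $\widehat\Omega:=(0,1)^2$, and $G_k$ is a homeomorphism between the closures. Let $\mathcal S_k$ be a tensor-product space of continuous splines of degree $p\ge1$ on $\widehat\Omega$, with $p$-open knot vectors and grid size $\widehat h_k$. The following assumptions are those of [12].

**Assumption 1.** The closures of two different patches meet in a whole edge, in a vertex, or not at all.

**Assumption 2.** We have $|\nabla G_k|\le C_1H_k$ and $|(\nabla G_k)^{-1}|\le C_1/H_k$ almost everywhere in $\widehat\Omega$ and on $\partial\widehat\Omega$.

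**Assumption 3.** Every non-empty knot span of $\mathcal S_k$ has a length between $C_2\widehat h_k$ and $\widehat h_k$.

The set $\mathcal N(k)$ contains the at most four indices $\ell$ for which $\Omega^{(\ell)}$ shares an edge $\Gamma^{(k,\ell)}$ with $\Omega^{(k)}$. We set
$$
h_k:=H_k\widehat h_k,\qquad h_{k\ell}:=\min\{h_k,h_\ell\},\qquad \widehat h_{k\ell}:=\min\{\widehat h_k,\widehat h_\ell\},\qquad q:=\max_k\max_{\ell\in\mathcal N(k)}\frac{h_\ell}{h_k}\ge1 .
$$
The space $V^{(k)}$ consists of the functions $u^{(k)}$ that vanish on $\partial\Omega\cap\partial\Omega^{(k)}$ and satisfy $\widehat u^{(k)}:=u^{(k)}\circ G_k\in\mathcal S_k$. With the jumps $[u]_{k\ell}:=u^{(\ell)}-u^{(k)}$, the SIPG method is given by the quadratic form
$$
\sum_k\Big(|u^{(k)}|_{H^1(\Omega^{(k)})}^2+\sum_{\ell\in\mathcal N(k)}\int_{\Gamma^{(k,\ell)}}\Big(\frac{\partial u^{(k)}}{\partial n_k}\,[u]_{k\ell}+\frac{\delta}{h_{k\ell}}\,[u]_{k\ell}^2\Big)\,\mathrm ds\Big). \tag{1}
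$$
The penalty parameter $\delta\ge1$ is independent of the grids. As in [12, (19)], it is large enough for patchwise coercivity; see (10) below.

We write $\|\cdot\|_0$ and $|\cdot|_1$ for the $L^2$-norm and the $H^1$-seminorm on $\widehat\Omega$. For a function $g$ on $\Gamma^{(k,\ell)}$, let
$$
\|g\|_{k\ell}^2:=\frac{\delta}{\widehat h_{k\ell}}\,\|g\circ G_k\|^2_{L^2(G_k^{-1}(\Gamma^{(k,\ell)}))}.
$$
Splines are identified with their coefficient vectors. For a symmetric matrix $X$, we write $(u,v)_X:=u^\top Xv$ and $\|u\|_X^2:=(u,u)_X$.

## 3 The IETI-DP solver

We recall the method of [12] and express its preconditioners as quadratic forms.

### 3.1 The overall solver

Patch $k$ carries a function $u^{(k)}\in V^{(k)}$. For each $\ell\in\mathcal N(k)$, it also carries a function $u^{(k,\ell)}$ from the trace space $V^{(k,\ell)}$ of $V^{(\ell)}$ on $\Gamma^{(k,\ell)}$. From now on, $u$ denotes the collection of all these functions, and
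$$
[u]_{k\ell}:=u^{(k,\ell)}-u^{(k)}.
$$
With this meaning of the jumps, (1) defines a block-diagonal matrix $A$.

Let $\widetilde V$ be the space of all $u$ that satisfy the primal constraints: $u^{(k)}=u^{(\ell,k)}$ at both endpoints of every $\Gamma^{(k,\ell)}$. The subspace $V_\Delta$ consists of those $u$ whose corner coefficients all vanish. The index $\Delta$ denotes restriction to this subspace. The index $\Gamma$ refers to all coefficients except those of the B-splines that vanish on the whole boundary of their patch.

The entries of $Bu$ are, up to sign, the non-corner coefficients of the functions $u^{(k)}|_{\Gamma^{(k,\ell)}}-u^{(\ell,k)}$. Every coefficient of $u$ enters at most one entry, so $BB^\top=2I$.

The columns of $\Psi$ form the nodal basis of the $A$-orthogonal complement of $V_\Delta$ in $\widetilde V$. Thus every $u\in\widetilde V$ has a unique representation $u=u_\Delta+\Psi u_\Pi$ with $u_\Delta\in V_\Delta$. The system matrix for the unknowns $(u_\Delta,u_\Pi,\lambda)$ is
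$$
\mathcal A:=\begin{pmatrix}A_{\Delta\Delta}&0&B_\Delta^\top\\0&\Psi^\top A\Psi&\Psi^\top B^\top\\B_\Delta&B\Psi&0\end{pmatrix}.
$$

### 3.2 The local preconditioners

Let $\pi_0^{(k,\ell)}$ be the $\|\cdot\|_{k\ell}$-orthogonal projection onto $V^{(k,\ell)}$, followed by setting the corner coefficients to zero. The part of $V_\Delta$ that belongs to patch $k$ is the direct sum of the ranges of the embeddings
$$
E_1v:=\big(v,(\pi_0^{(k,\ell)}v)_\ell\big),\qquad E_2(v_\ell)_\ell:=\big(0,(v_\ell)_\ell\big),
$$
whose arguments vanish at the corners. These are the matrices $E^{(k)}_{i,\Delta\Delta}$ of [12].

Let $\widetilde D_1$ represent $|\widehat v|_1^2+\alpha_k\|\widehat v\|_0^2$, where $\alpha_k=0$ if the patch has a Dirichlet edge and $\alpha_k=1$ otherwise. Let $\widetilde D_2$ represent $\sum_\ell\|v_\ell\|_{k\ell}^2$. The preconditioner $P$ is block-diagonal with blocks
$$
P^{(k)}:=E_1\widetilde D_1^{-1}E_1^\top+E_2\widetilde D_2^{-1}E_2^\top .
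$$
Since the matrix $(E_1\;E_2)$ is square and invertible, all $u\in V_\Delta$ satisfy
$$
\|u\|_{P^{-1}}^2=\sum_k\Big(|\widehat u^{(k)}|_1^2+\alpha_k\|\widehat u^{(k)}\|_0^2+\sum_{\ell\in\mathcal N(k)}\|u^{(k,\ell)}-\pi_0^{(k,\ell)}u^{(k)}\|_{k\ell}^2\Big). \tag{2}
$$

### 3.3 The inexact scaled Dirichlet preconditioner

Define $\widehat D$ by
$$
\|u\|_{\widehat D}^2:=\sum_k\Big(|\widehat u^{(k)}|_1^2+\sum_{\ell\in\mathcal N(k)}\|[u]_{k\ell}\|_{k\ell}^2\Big), \tag{3}
$$
and let $\widehat S_D$ be its Schur complement with respect to the $\Gamma$-coefficients. The multiplicity scaling equals $2$ on every coefficient on which $B$ acts. Hence the preconditioner $\widehat M_{\mathrm{sD}}$ of [12] is $M:=\frac14B_\Gamma\widehat S_DB_\Gamma^\top$. By the minimization property of Schur complements,
$$
\|\lambda\|_M=\min\big\{\|w\|_{\widehat D}\;:\;w_\Gamma=\tfrac12B_\Gamma^\top\lambda\big\}. \tag{4}
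$$

### 3.4 The global preconditioner

The preconditioner for $\mathcal A$ is
$$
\mathcal P:=\operatorname{diag}\big(P,\;(\Psi^\top A\Psi)^{-1},\;M\big).
$$
Its quality is measured by $\kappa(\mathcal P\mathcal A):=\rho(\mathcal P\mathcal A)\,\rho((\mathcal P\mathcal A)^{-1})$, where $\rho$ is the spectral radius.

## 4 Convergence analysis

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on $p$, $\delta$, $C_1$ and $C_2$. We write $a\eqsim b$ if $a\lesssim b\lesssim a$.

We first collect the standard estimates. Let $\mathcal S$ be one of the spaces $\mathcal S_k$, and let $h:=\widehat h_k$. Its univariate B-splines $b_i$ and its tensor-product B-splines $\varphi_i$ are stable, cf. [3, Chapter 5]:
$$
\Big\|\sum_ic_ib_i\Big\|_{L^2(0,1)}^2\eqsim h\sum_ic_i^2,\qquad \Big\|\sum_ic_i\varphi_i\Big\|_0^2\eqsim h^2\sum_ic_i^2. \tag{5}
$$
Scaling on each element gives the inverse inequalities
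$$
h|v|_1\lesssim\|v\|_0,\qquad h\|\nabla v\|_{L^\infty(\widehat\Omega)}+h^{1/2}\|\nabla v\|_{L^2(\partial\widehat\Omega)}\lesssim|v|_1\qquad\text{for }v\in\mathcal S. \tag{6}
$$
For $z\in H^1(\widehat\Omega)$, let $Qz:=\sum_i\bar z_i\varphi_i$, where $\bar z_i$ is the mean of $z$ over the support of $\varphi_i$. Then
$$
|Qz|_1+h^{-1/2}\|z-Qz\|_{L^2(\partial\widehat\Omega)}\lesssim|z|_1. \tag{7}
$$
Indeed, the supports that contain an element $T$ cover a rectangle $\omega_T$ with sides $\eqsim h$. The operator $Q$ preserves constants and satisfies $\|Qz\|_{L^2(T)}\lesssim\|z\|_{L^2(\omega_T)}$. So the Poincaré and inverse inequalities give $h^{-1}\|z-Qz\|_{L^2(T)}+|Qz|_{H^1(T)}\lesssim|z|_{H^1(\omega_T)}$. The scaled trace inequality on $T$ and summation yield (7).

By Assumption 2, the length of $\Gamma^{(k,\ell)}$ is comparable to both $H_k$ and $H_\ell$. Consequently, the change of parameter $\tau:=G_\ell^{-1}\circ G_k$ along this edge is uniformly bi-Lipschitz, and
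$$
|u^{(k)}|_{H^1(\Omega^{(k)})}\eqsim|\widehat u^{(k)}|_1,\qquad \|g\|_{k\ell}^2\eqsim\frac{\delta}{h_{k\ell}}\|g\|_{L^2(\Gamma^{(k,\ell)})}^2\eqsim\|g\|_{\ell k}^2. \tag{8}
$$
Moreover, (6) gives
$$
h_{k\ell}\,\Big\|\frac{\partial u^{(k)}}{\partial n_k}\Big\|^2_{L^2(\partial\Omega^{(k)})}\le c\,|u^{(k)}|^2_{H^1(\Omega^{(k)})}, \tag{9}
$$
with $c=c(p,C_1,C_2)$. For $\delta\ge\delta_0(p,C_1,C_2)$, the mixed terms in (1) are therefore bounded by half of the remaining terms. Together with (8), this shows
$$
\|u\|_A\eqsim\|u\|_{\widehat D}. \tag{10}
$$
Both sides are norms on $\widetilde V$. If they vanish, all components on a patch equal one constant. The primal constraints then make these constants agree across the edges, and the Dirichlet condition makes them zero.

The first lemma is the source of all logarithms.

**Lemma 4.1.** *Let $v\in\mathcal S$ vanish at a corner of $\widehat\Omega$, and let $r$ be the distance to that corner. Then*
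$$
\|v\|_0^2\lesssim\Lambda\,|v|_1^2\qquad\text{and}\qquad\|v/r\|_0^2\lesssim\Lambda^2\,|v|_1^2 .
$$

*Proof.* We use polar coordinates $(r,\phi)$ around the corner. Let $J(\phi):=\int|\nabla v|^2\,(r+h)\,\mathrm dr$, where the integral extends over the part of the ray that lies in $\widehat\Omega$. Integration from the corner and the Cauchy-Schwarz inequality give
$$
v(r,\phi)^2\le\log(1+r/h)\,J(\phi). \tag{11}
$$
Splitting the domain at $r=h$ and using (6), we obtain
$$
\int_0^{\pi/2}J\,\mathrm d\phi=\int_{\widehat\Omega}\Big(1+\frac hr\Big)|\nabla v|^2\le2|v|_1^2+\frac\pi2h^2\|\nabla v\|_{L^\infty(\widehat\Omega)}^2\lesssim|v|_1^2 .
$$
For $r\le\sqrt2$, we have $\log(1+r/h)\le\min\{r/h,\Lambda\}$, and thus
$$
\int_0^{\sqrt2}\log(1+r/h)\,r\,\mathrm dr\le\Lambda,\qquad\int_0^{\sqrt2}\log(1+r/h)\,\frac{\mathrm dr}r\le1+\Lambda^2 .
$$
Multiplying (11) by $r$ or by $1/r$ and integrating proves the two claims. ∎

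The next lemma turns an $H^1$-function into a spline with prescribed boundary values.

**Lemma 4.2.** *Let $\gamma$ be a union of sides of $\widehat\Omega$, let $g$ be the trace on $\gamma$ of a function in $\mathcal S$, and let $z\in H^1(\widehat\Omega)$. Then there is $v\in\mathcal S$ with $v=g$ on $\gamma$ and*
$$
|v|_1\lesssim|z|_1+h^{-1/2}\|g-z\|_{L^2(\gamma)} .
$$

*Proof.* On $\gamma$, write $g-Qz=\sum_ic_i\varphi_i$, using only B-splines with non-zero trace on $\gamma$. Set $v:=Qz+\sum_ic_i\varphi_i$. By (6) and (5),
$$
\Big|\sum_ic_i\varphi_i\Big|_1^2\lesssim\sum_ic_i^2\lesssim h^{-1}\|g-Qz\|^2_{L^2(\gamma)} .
$$
The triangle inequality and (7) finish the proof. ∎

We can now estimate the matrix $B$. The constants in the following lemma do not depend on $q$.

**Lemma 4.3.**

(a) *For every $\lambda$, there is $w\in\widetilde V$ with $Bw=\lambda$ and $\|w\|_A\lesssim\|\lambda\|_M$.*

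(b) *For every $u\in\widetilde V$, we have $\|Bu\|_M\lesssim\Lambda\|u\|_A$.*

*Proof.* (a) The minimizer $w$ in (4) has vanishing corner coefficients and satisfies $Bw=\frac12BB^\top\lambda=\lambda$. Now apply (10).

(b) Fix $k$ and $\ell\in\mathcal N(k)$, and let $g_{k\ell}:=u^{(k)}-u^{(\ell,k)}$ on $\Gamma^{(k,\ell)}$. Using symmetries of the square, we may assume that both $G_k$ and $G_\ell$ map $e:=[0,1]\times\{0\}$ onto this edge. The function $g:=g_{k\ell}\circ G_k$ is the trace of a spline in $\mathcal S_k$. By the primal constraints, it vanishes at both endpoints of $e$. The function
$$
z(x,y):=\widehat u^{(k)}(x,y)-\widehat u^{(\ell)}(\tau(x),y)
$$
belongs to $H^1(\widehat\Omega)$ and satisfies $g-z=-[u]_{\ell k}\circ G_k$ on $e$. Since $\widehat h_{k\ell}\le\widehat h_k$, Lemma 4.2 and (8) give $v\in\mathcal S_k$ with $v=g$ on $e$ and
$$
|v|_1\lesssim|\widehat u^{(k)}|_1+|\widehat u^{(\ell)}|_1+\|[u]_{\ell k}\|_{\ell k}. \tag{12}
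$$

We remove the values of $v$ on the other three sides with the cut-off function
$$
\theta(x,y):=(1-y)\,\frac{t}{t+y},\qquad t:=x(1-x).
$$
Let $r$ be the distance to the nearer endpoint of $e$. Then $0\le\theta\le1$ and $|\nabla\theta|\le1+(t+y)^{-1}\le4/r$. Since $v$ is Lipschitz continuous and vanishes at both endpoints, $\theta v$ is Lipschitz continuous as well. Lemma 4.1, applied at both endpoints, gives
$$
|\theta v|_1\le|v|_1+4\|v/r\|_0\lesssim\Lambda|v|_1 .
$$
The trace of $\theta v$ equals $g$ on $e$ and zero on the other sides. This is the trace of a spline in $\mathcal S_k$, because the corner coefficients of $g$ vanish. So Lemma 4.2 with $\gamma=\partial\widehat\Omega$ and $z=\theta v$ provides $w_{k\ell}\in\mathcal S_k$ with the same trace and
$$
|w_{k\ell}|_1\lesssim\Lambda|v|_1. \tag{13}
$$

Now define $w$ by
$$
\widehat w^{(k)}:=\frac12\sum_{\ell\in\mathcal N(k)}w_{k\ell},\qquad w^{(k,\ell)}:=-\frac12\,g_{\ell k}.
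$$
Then $w_\Gamma=\frac12B_\Gamma^\top Bu$, and the jumps of $w$ are
$$
[w]_{k\ell}=-\tfrac12(g_{\ell k}+g_{k\ell})=\tfrac12\big([u]_{k\ell}+[u]_{\ell k}\big).
$$
We insert this identity, (12) and (13) into (3). Since every patch has at most four neighbors, (4) and (10) yield
$$
\|Bu\|_M\le\|w\|_{\widehat D}\lesssim\Lambda\|u\|_{\widehat D}\eqsim\Lambda\|u\|_A .\qquad∎
$$

The ratio $q$ enters only through the local preconditioners.

**Lemma 4.4.** *For every $u\in V_\Delta$, we have $q^{-2}\|u\|_A^2\lesssim\|u\|_{P^{-1}}^2\lesssim q^2\Lambda\,\|u\|_A^2$.*

*Proof.* Fix $k$ and $\ell\in\mathcal N(k)$, and write $\pi_0:=\pi_0^{(k,\ell)}$. By (5) and (8), $\pi_0$ is uniformly bounded in $\|\cdot\|_{k\ell}$. It reproduces all functions in $V^{(k,\ell)}$ that vanish at both endpoints.

Let $f\in H_0^1(0,1)$ be the trace of $u^{(k)}$ on $\Gamma^{(k,\ell)}$, written in the parameter of patch $\ell$. Let $b_1,\dots,b_n$ be the B-splines of patch $\ell$ on this edge. Choose points $x_i\in\operatorname{supp}b_i$ with $x_1=0$ and $x_n=1$. Then $s:=\sum_if(x_i)b_i$ is reproduced by $\pi_0$. The $b_i$ form a non-negative partition of unity, so $|f(x)-s(x)|$ is bounded by the integral of $|f'|$ over the points within distance $(p+1)\widehat h_\ell$ of $x$. Hence $\|f-s\|_{L^2(0,1)}\lesssim\widehat h_\ell\|f'\|_{L^2(0,1)}$, and (6) gives
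$$
\|u^{(k)}-\pi_0u^{(k)}\|_{k\ell}^2\lesssim\frac{\|f-s\|^2_{L^2(0,1)}}{\widehat h_{k\ell}}\lesssim\frac{\widehat h_\ell^2}{\widehat h_{k\ell}\,\widehat h_k}\,|\widehat u^{(k)}|_1^2\lesssim q^2|\widehat u^{(k)}|_1^2 .
$$
The interface terms in (2) and (3) are norms of two functions whose difference is $u^{(k)}-\pi_0u^{(k)}$. The mass term in (2) is $\lesssim\Lambda|\widehat u^{(k)}|_1^2$ by Lemma 4.1. Therefore $\|u\|_{\widehat D}^2\lesssim q^2\|u\|_{P^{-1}}^2$ and $\|u\|_{P^{-1}}^2\lesssim(q^2+\Lambda)\|u\|_{\widehat D}^2$, and (10) completes the proof. ∎

**Theorem 4.5.** *Let Assumptions 1–3 hold, and let $\delta\ge\delta_0$ be fixed. Then*
$$
\kappa(\mathcal P\mathcal A)\lesssim q^4\Big(1+\max_{k=1,\dots,K}\log\frac{H_k}{h_k}\Big)^2 .
$$
*In particular, the estimate of [12, Theorem 4.5] holds whenever the ratios of neighboring grid sizes are bounded.*

*Proof.* Let $\beta:=q^2\Lambda$. For $u=u_\Delta+\Psi u_\Pi\in\widetilde V$, set $\|u\|_N^2:=\|u_\Delta\|_{P^{-1}}^2+\|\Psi u_\Pi\|_A^2$. The splitting is $A$-orthogonal, so Lemma 4.4 gives
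$$
q^{-2}\|u\|_A^2\lesssim\|u\|_N^2\lesssim\beta\|u\|_A^2. \tag{14}
$$
By Lemma 4.3 (a), $M$ is positive definite and $B$ is surjective on $\widetilde V$. So $\mathcal P$ is positive definite, $\mathcal A$ is invertible, and every eigenvalue $\mu$ of $\mathcal P\mathcal A$ is real and non-zero. An eigenvector $(u,\lambda)$ satisfies
$$
(u,v)_A+\lambda^\top Bv=\mu\,(u,v)_N\quad\text{for all }v\in\widetilde V,\qquad MBu=\mu\lambda .
$$
Thus $u\ne0$, and eliminating $\lambda$ gives
$$
(Bu,Bv)_M=\mu^2(u,v)_N-\mu\,(u,v)_A\qquad\text{for all }v\in\widetilde V. \tag{15}
$$
We show that $\beta^{-1}\lesssim|\mu|\lesssim\beta$, which implies the theorem.

*Upper bound.* Choose $v=u$ in (15). Lemma 4.3 (b) and (14) give $\mu^2\lesssim q^2|\mu|+q^2\Lambda^2$. Hence $|\mu|\lesssim q^2+q\Lambda\lesssim\beta$.

*Lower bound for $\mu>0$.* The same choice gives $\mu\|u\|_N^2\ge\|u\|_A^2$. Hence $\mu\gtrsim\beta^{-1}$ by (14).

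*Lower bound for $\mu<0$.* The right-hand side of (15) is now a scalar product $(u,v)_\mu$ on $\widetilde V$. Lemma 4.3 (a) provides $w$ with $Bw=Bu$ and $\|w\|_A\lesssim\|Bu\|_M$. By (15), we have $(u,w)_\mu=(u,u)_\mu=\|Bu\|_M^2$. The Cauchy-Schwarz inequality and (14) give
$$
0<\|Bu\|_M^2=(u,u)_\mu\le(w,w)_\mu\lesssim(\beta\mu^2+|\mu|)\,\|Bu\|_M^2 .
$$
Hence $|\mu|\gtrsim\beta^{-1/2}\ge\beta^{-1}$. ∎

**Remark 4.6.** The factor $\Lambda$ in Lemma 4.4 cannot be dropped. Take $p=1$, congruent square patches with matching uniform grids of size $h$ on $\widehat\Omega$, and a patch with $\alpha_k=1$. Let $\widehat u^{(k)}$ be the nodal interpolant of $\log(1+r/h)$, where $r$ is the distance to the nearest corner. Let the $u^{(k,\ell)}$ be its traces, and set all other components to zero. Then $\|u\|_A^2\lesssim\Lambda$, whereas $\|u\|_{P^{-1}}^2\ge\|\widehat u^{(k)}\|_0^2\gtrsim\Lambda^2$ for small $h$. The theorem can afford this loss because the upper bound for $|\mu|$ contains only the first power of $\Lambda$.

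## 5 A counterexample for unbounded grid size ratios

We show that the constant in [12, Theorem 4.5] has to depend on $q$.

**Proposition 5.1.** *For every $p$ and every fixed $\delta\ge\delta_0$, there are two-patch discretizations, indexed by $m$, that satisfy Assumptions 1–3 with fixed constants, have $\Lambda=1+m\log2$ and $q=2^{m-1}$, and satisfy $\kappa(\mathcal P\mathcal A)\gtrsim2^m$ for all large $m$.*

*Proof.* Let $\Omega=(0,1)\times(-1,1)$, $G_1(x,y)=(x,y)$ and $G_2(x,y)=(x,y-1)$. We use uniform grids with simple interior knots, $\widehat h_1=2^{-m}$ and $\widehat h_2=1/2$, where $m\ge2$. All corners lie on $\partial\Omega$. So there are no primal degrees of freedom, and $\alpha_1=\alpha_2=0$.

The function $f(x):=(x-\frac14)_+^p-(\frac34)^px$ vanishes at $0$ and $1$. It does not belong to $V^{(1,2)}$, since it has a breakpoint at $\frac14$. Let
$$
u^{(1)}(x,y):=f(x)(1-y),\qquad u^{(1,2)}:=\pi_0^{(1,2)}f,
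$$
and let the other components vanish. By (2), $\|u\|_{P^{-1}}=|u^{(1)}|_1$, which does not depend on $m$. By (10),
$$
\|u\|_A^2\gtrsim2^m\|f-\pi_0^{(1,2)}f\|_{L^2(0,1)}^2,
$$
and the last norm is positive and independent of $m$. The Rayleigh quotient of the pair $(\mathcal A,\mathcal P^{-1})$ at $(u,0)$ therefore shows that $\rho(\mathcal P\mathcal A)\gtrsim2^m$.

For large $m$, we can instead choose $u^{(1)}$ to be a B-spline whose support does not meet $\partial\Omega^{(1)}$, with all other components zero. Then $Bu=0$ and
$$
(u,v)_A=\int_{\widehat\Omega}\nabla u^{(1)}\cdot\nabla v^{(1)}=(u,v)_{P^{-1}}\qquad\text{for all }v\in V_\Delta .
$$
So $1$ is an eigenvalue of $\mathcal P\mathcal A$, and $\rho((\mathcal P\mathcal A)^{-1})\ge1$. ∎

## 6 Conclusions

For fixed spline degree and bounded ratios of neighboring grid sizes, the $\Lambda^2$-bound for the inexact dG IETI-DP solver follows from an integration along rays, a quasi-interpolant and a quadratic equation for the eigenvalues. Some restriction on the ratios is necessary. It is caused by the local preconditioners, since Lemma 4.3 holds for arbitrary ratios. We have not tried to optimize the power of $q$. Like [12], and unlike [15, 16], we have not tracked the dependence on the spline degree.
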